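# Minimax rates in Hölder-dual metrics for the canonical measure of a Lévy process observed at arbitrary frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional Lévy process is sampled with step $\Delta>0$ up to time $T$. We estimate its canonical measure, which combines the diffusion matrix and the jump measure, and test the error against a Hölder–Zygmund ball. We consider processes with bounded moments of a given order $p>2$ whose characteristic function is bounded below in modulus by a multiple of $e^{-c\Delta|u|^\alpha}$ or of $(1+|u|)^{-\Delta\beta}$. On these classes we determine the minimax risk up to constants that depend on neither $\Delta$ nor $T$. One penalised minimum-distance estimator, which needs only $p$, attains it for all Hölder exponents and all these decay conditions.

## 1 Introduction

Jump models are formulated in continuous time, but they are fitted to data on a grid. For a Lévy process this raises the question of how accurately the Lévy–Khinchine characteristics can be recovered, given the step $\Delta$ and the horizon $T$.

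For small $\Delta$ the large increments reveal individual jumps [3, 15]. For fixed $\Delta$ the problem is one of deconvolution [13, 10]. Kappus and Reiß [11], building on Neumann and Reiß [13], treated all $\Delta\le1$ at once. In dimension one, under moments of order greater than four, they obtained rates in probability for the canonical measure. They also stated, without proof, lower bounds that match up to a logarithm. Their loss is weak: it tests against functions with $\int(1+|u|)^s|\mathcal Ff(u)|\,du\le1$, and so it sees only the worst single frequency.

Distribution functions were later estimated at the parametric rate, under regularity conditions on the jump measure [14, 15]. The closest result for Hölder test functions is due to Steffen [18, Theorem 3]. It is an upper bound for processes made of two independent blocks with Lévy densities, and it restricts the support of the test functions.

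Here we strengthen the main theorem of [11] by testing against the full Hölder–Zygmund ball of any order $s>0$. We keep the two decay conditions of [11], and we allow any dimension $d$, any $\Delta>0$ and bounded moments of any order $p>2$. We prove matching upper and lower bounds for the expected loss, with no logarithmic gap. Under polynomial decay of order $\Delta\beta$, for example, the minimax risk is of order
$$T^{-\min\left\{\frac12,\ \frac{p-2}{p+d},\ \frac{s}{d+2\Delta\beta}\right\}}$$
whenever the smallest exponent is separated from the other two. For $s=1$ this is then also the minimax rate in the bounded Lipschitz metric.

Section 2 describes the model and the estimator. Section 3 contains a maximal inequality for the empirical characteristic function, the risk bounds and a discussion. The proofs are collected in Section 4.

## 2 Statistical model and construction of the estimator

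We observe an $\mathbb R^d$-valued Lévy process $X$ at times $\Delta,2\Delta,\dots,n\Delta=T$, where $\Delta>0$ and $T\ge2$. Fix $p>2$. Let $\Theta$ be the set of triplets $\vartheta=(b,\Sigma,\nu)$ of mean, diffusion matrix and jump measure with
$$\|\vartheta\|:=|b|+\operatorname{tr}\Sigma+\int(|x|^2+|x|^p)\,\nu(dx)<\infty .$$
The characteristic function of $X_\Delta$ is $\varphi_\vartheta=e^{\Delta\Psi}$, where
$$\Psi(u)=\mathrm i\langle b,u\rangle-\tfrac12u^\top\Sigma u+\int\big(e^{\mathrm i\langle u,x\rangle}-1-\mathrm i\langle u,x\rangle\big)\nu(dx).$$
Our target is the matrix-valued canonical measure
$$\nu_\Sigma(dx):=\Sigma\,\delta_0(dx)+xx^\top\nu(dx).$$
With $\mathcal F\mu(u)=\int e^{\mathrm i\langle u,x\rangle}\mu(dx)$, it satisfies $\mathcal F\nu_\Sigma=-\nabla^2\Psi$. The mean needs no further attention, since $X_T/T$ estimates it with mean squared error $\operatorname{tr}\nu_\Sigma(\mathbb R^d)/T$.

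As in [13, 11], we fit a model to the empirical characteristic function
$$\hat\varphi(u):=\frac1n\sum_{i=1}^ne^{\mathrm i\langle u,X_{i\Delta}-X_{(i-1)\Delta}\rangle}.$$
In place of a weighted supremum we use quadratic means. Let $B(U)$ be the centred ball of radius $U$, let $J:=\lceil\log_2T\rceil$, and put
$$\|g\|_*:=\max_{0\le j\le J}2^{-jd/2}\|g\|_{L^2(B(2^j))}.$$
Let $V$ consist of the standard basis vectors and the sums of two distinct ones. Write $\partial_v$ for the derivative along $v$, and $D_wg(u):=g(u+w)-g(u)$. Set $k:=\lfloor p/2\rfloor$, so that
$$2k\le p<2k+2,\qquad k+1\le p. \tag{2.1}$$
The following seminorm measures $p/2$ derivatives:
$$N(g)^2:=\|g\|_*^2+\frac1\Delta\sum_{v\in V}\Big(\sum_{i=1}^k\|\partial_v^ig\|_*^2+\sum_{m\ge0}2^{m(p-2)}\|D_{2^{-m}v}^k\partial_vg\|_*^2\Big).$$
Our criterion is
$$\Gamma(\vartheta):=\sqrt n\,(1+\Delta)^{-p/2}N(\hat\varphi-\varphi_\vartheta)+\|\vartheta\|.$$
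We choose $\hat\vartheta\in\Theta$ with
$$\Gamma(\hat\vartheta)<\inf_\Theta\Gamma+1, \tag{2.2}$$
and we denote its canonical measure by $\hat\nu_\Sigma$.

A measurable choice exists. The pairs $(\varphi_\vartheta,\|\vartheta\|)$ form a subset of the separable space $C^{k+1}(B(2^J+2k))\times\mathbb R$, and $\Gamma$ is continuous in the pair by (2.1). We can therefore take the first member of a fixed dense sequence that satisfies (2.2).

## 3 Minimax optimality of the estimator

### 3.1 Quadratic means of the empirical characteristic function

Uniform bounds for $\hat\varphi$ on the whole space require a logarithmic weight [13, 11]. Quadratic means can be controlled on all balls at once, with no weight and no additional moments.

**3.1 Theorem.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^d$, and let $F:\mathbb R^d\to\mathbb C$ be measurable with $\mathbb E|F(Z_1)|^2<\infty$. Put*
$$C_n(u):=n^{-1/2}\sum_{i=1}^n\Big(F(Z_i)e^{\mathrm i\langle u,Z_i\rangle}-\mathbb E\big[F(Z_1)e^{\mathrm i\langle u,Z_1\rangle}\big]\Big).$$
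*Then, with a constant $K$ depending only on $d$,*
$$\mathbb E\Big[\sup_{j\ge0}2^{-jd}\int_{B(2^j)}|C_n(u)|^2du\Big]\le K\,\mathbb E|F(Z_1)|^2. \tag{3.1}$$
*Moreover, for every $R>0$,*
$$\sup_{n,\Delta}\ \sup_{\|\vartheta\|\le R}\mathbb E_\vartheta\big[\Gamma(\vartheta)^2\big]<\infty. \tag{3.2}$$

For $F=1$, bounds of this kind are known in the language of Gaussian kernels with arbitrary bandwidth [21, 17]. We give a short martingale proof for general $F$. The passage from the integral to sums over cubes is the idea of Gallagher's lemma [9].

### 3.2 Risk bounds

Following [11], we describe the decay of the characteristic function by one of two profiles:

a) $\omega(y)=cy^\alpha$ with $c>0$ and $0<\alpha\le2$. This covers tempered stable processes and, for $\alpha=2$, processes with a Brownian part.

b) $\omega(y)=\beta\log(1+y)$ with $\beta>0$. This covers Gamma and variance gamma processes.

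For $R>0$ and $0<C\le1$ let
$$\mathcal P:=\big\{\vartheta\in\Theta:\ \|\vartheta\|\le R,\quad|\varphi_\vartheta(u)|\ge Ce^{-\Delta\omega(|u|)}\ \text{for all }u\big\}.$$

To define the loss, fix a smooth radial function $0\le\chi\le1$ that equals one on $B(1)$ and vanishes outside $B(2)$. Put $\chi_0:=\chi$ and $\chi_j:=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$ for $j\ge1$, and let $P_jf:=\mathcal F^{-1}[\chi_j\mathcal Ff]$. The Hölder–Zygmund norm of order $s>0$ is
$$\|f\|_{\mathcal C^s}:=\sup_{j\ge0}2^{js}\|P_jf\|_\infty.$$
It is equivalent to the usual Hölder norm for non-integer $s$, and it is dominated by a multiple of that norm for integer $s$. Using the operator norm for matrices, we set
$$L_s(\mu,\mu'):=\sup_{\|f\|_{\mathcal C^s}\le1}\Big\|\int f\,d(\mu-\mu')\Big\|. \tag{3.3}$$
For $d=1$, a multiple of $L_s$ dominates the loss $\ell_s$ of [11], because $\|f\|_{\mathcal C^s}\le 2^s\int(1+|u|)^s|\mathcal Ff(u)|\,du$.

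The rate is built in two steps:
$$r(t):=\sum_{j\ge0}2^{-js}\min\big\{1,\ 2^{jd/2}e^{\Delta\omega(2^j)}t^{-1/2}\big\},$$
$$\rho_{\Delta,T}:=\sup\Big\{\sum_{m\ge0}2^{-m(p-2)}a_m\,r\big(Ta_m2^{-m(p+d)}\big):\ a_m\ge0,\ \sum_ma_m\le1\Big\}.$$
Terms with $a_m=0$ are read as zero. One may think of $r(t)$ as the relative error on a unit cube that receives $t$ jumps on average. The sequence $(a_m)$ distributes the $p$-th moment over the shells $|x|\approx2^m$.

**3.2 Theorem.** *Let $d\ge1$, $p>2$ and $s>0$, and let $\omega$ be as in a) or b). There is a constant $K=K(d,p,s,R,C,\omega)$ such that, for all $\Delta>0$ and $T=n\Delta\ge2$, the estimator (2.2) satisfies*
$$\sup_{\vartheta\in\mathcal P}\mathbb E_\vartheta\,L_s(\hat\nu_\Sigma,\nu_\Sigma)\le K\rho_{\Delta,T}.$$
*If the test functions in (3.3) are required to vanish outside a fixed ball, then $\rho_{\Delta,T}$ can be replaced by $r(T)$, with $K$ depending also on the ball.*

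**3.3 Theorem** (Minimax lower bound)**.** *Under the same assumptions there is a constant $K=K(d,p,s,R,\omega)$ such that, for all $\Delta>0$ and $T=n\Delta\ge2$,*
$$\inf_{\bar\nu}\sup_{\vartheta\in\mathcal P}\mathbb E_\vartheta\,L_s(\bar\nu,\nu_\Sigma)\ge K^{-1}\rho_{\Delta,T}.$$
*The infimum extends over all estimators based on $X_\Delta,\dots,X_{n\Delta}$.*

To make the rate explicit, put
$$\gamma_1:=\frac12,\qquad\gamma_2:=\frac{p-2}{p+d},\qquad\gamma_3:=\begin{cases}s/d&\text{in case a)},\\ s/(d+2\Delta\beta)&\text{in case b)},\end{cases}$$
and let $\gamma$ be the smallest of these three numbers.

**3.4 Corollary.** *(i) Suppose that two of $\gamma_1,\gamma_2,\gamma_3$ are at least $\gamma+\delta$, where $\delta>0$. Then, with constants that may depend on $\delta$ but not on $\Delta$ or $T$,*
$$\text{a)}\quad\rho_{\Delta,T}\asymp T^{-\gamma}\vee\Big(1\wedge\frac{\Delta}{\log(e+T\Delta^{d/\alpha})}\Big)^{s/\alpha},\qquad\qquad\text{b)}\quad\rho_{\Delta,T}\asymp T^{-\gamma}.$$
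*For $s>d/2$ the logarithm in a) can be replaced by $\log T$. For $s=1$ these are also the minimax rates over $\mathcal P$ in the bounded Lipschitz metric.*

*(ii) In case b) with $\Delta$ fixed, the remaining cases are*
$$\rho_{\Delta,T}\asymp\begin{cases}T^{-1/2}\log T,&\gamma_1=\gamma_3<\gamma_2,\\ (\log T/T)^{\gamma},&\gamma_2=\gamma_1<\gamma_3\ \text{ or }\ \gamma_2=\gamma_3<\gamma_1,\\ T^{-1/2}(\log T)^{3/2},&\gamma_1=\gamma_2=\gamma_3.\end{cases}$$

*(iii) In both cases, the minimax risk over $\mathcal P$ tends to zero if and only if $T\to\infty$ and $\Delta=o(\log T)$.*

### 3.3 Discussion

Take $d=1$, $s>1/2$ and $p>5$. In case a) the rate is $(\Delta/\log T)^{s/\alpha}\vee T^{-1/2}$ for $\Delta\le1$. This is exactly the rate of [11, Theorem 3.2], but it now holds in expectation and for the stronger loss. For $2<p<5$ the term $T^{-1/2}$ becomes $T^{-(p-2)/(p+1)}$. In case b) the exponent $s/(2\Delta\beta)$ of [11] becomes $s/(1+2\Delta\beta)$. Theorem 3.3 shows that both changes are forced by the larger class of test functions.

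The guarantees for the weaker loss need not be given up. For $d=1$, $p>4$ and $\Delta\le1$, add $\sqrt n\,d_\Delta(\hat\varphi,\varphi_\vartheta)$ to $\Gamma$, where $d_\Delta$ is the distance of [11]. By their Theorem 3.1, this term is $O_{\mathbb P}(1)$ at the true parameter. Proposition 4.4 below then gives $L_s=O_{\mathbb P}(\rho_{\Delta,T})$. The fit also lies within $O_{\mathbb P}(n^{-1/2})$ of the truth in $d_\Delta$, which is the property from which their $\ell_s$-rates are derived.

For test functions with bounded support and polynomial decay, Steffen [18] obtains the rate $(\log T/T)^{s/(2s+2\Delta\beta+3d/2)}$. He assumes the block structure mentioned above, $s>1$, $p>4$ and bounded $\Delta$. Our bound $r(T)$ has the strictly larger exponent $\gamma_1\wedge\gamma_3$, with a factor $\log T$ if the two coincide. It needs neither densities nor independence, although we do bound the drift.

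The ill-posed parts of the rates parallel those for Wasserstein deconvolution with a known error law [5, 4, 16]. Here the error law is unknown and depends on the target. For compound Poisson processes, estimators that tolerate different sampling regimes were given in [2, 7], including logarithmically growing $\Delta$ in [7]. Impossibility results for large $\Delta$ appear in [6]. Corollary 3.4(iii) gives the exact threshold for the present classes.

The estimator does not use $s$, $R$, $C$ or $\omega$, but it does use $p$. We do not address its computation or the sharp constants. For the bounded Lipschitz metric we have not determined the logarithmic factors when the smallest exponents tie.

## 4 Proofs

From Section 4.2 on, $K$ denotes constants that depend only on $d,p,s,R,C,\omega$, and $\lesssim$ means inequality up to such a constant. We write $K_\Delta$ for a bound of the form $K(1+\Delta)^K$. Note that $K_\Delta\le Ke^{K\Delta}$.

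We use two standard facts about $\mathcal C^s$ [19, 12]:

- **(F1)** If $\xi$ and its derivatives up to order $\lfloor s\rfloor+1$ are bounded by one, then $\|\xi f\|_{\mathcal C^s}\lesssim\|f\|_{\mathcal C^s}$.
- **(F2)** If $\|\nabla^if_j\|_\infty\le2^{ij}$ for $0\le i\le\lfloor s\rfloor+1$ and all $j\ge0$, then $\|\sum_j2^{-js}f_j\|_{\mathcal C^s}\lesssim1$.

The constants in both facts depend only on $s$ and $d$.

### 4.1 Proof of Theorem 3.1

We may assume that $F$ is real. By symmetrisation, at the cost of a factor 4, we may replace $C_n$ by
$$S(u):=\sum_i\epsilon_ic_ie^{\mathrm i\langle u,Z_i\rangle},\qquad c_i:=n^{-1/2}F(Z_i),$$
with independent random signs $\epsilon_i$. We condition on the $Z_i$.

Let $\xi$ be independent and uniform on $[0,1)^d$. Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into the cubes $\xi+2^{-j}(l+[0,1)^d)$, $l\in\mathbb Z^d$, and put
$$Q_j:=\sum_{I\in\mathcal D_j}\Big(\sum_{i:Z_i\in I}\epsilon_ic_i\Big)^2.$$
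Two points with difference $x$ lie in the same cube with probability
$$\prod_{l=1}^d(1-2^j|x_l|)_+=\frac{2^{-jd}}{(2\pi)^d}\int e^{\mathrm i\langle u,x\rangle}\prod_{l=1}^d\Big(\frac{\sin(2^{-j-1}u_l)}{2^{-j-1}u_l}\Big)^2du.$$
The last product is nonnegative, and on $B(2^j)$ it is bounded below by a positive constant. Hence
$$2^{-jd}\int_{B(2^j)}|S(u)|^2du\le K\,\mathbb E_\xi Q_j. \tag{4.1}$$

Now fix $\xi$. Let $\mathcal G_j$ be generated by the products $\epsilon_i\epsilon_{i'}$ for which $Z_i$ and $Z_{i'}$ lie in the same cube of $\mathcal D_j$. These $\sigma$-fields decrease in $j$. Reversing all signs within one cube preserves the generators of $\mathcal G_j$. Therefore $\mathbb E[\epsilon_i\epsilon_{i'}\mid\mathcal G_j]=0$ for points in different cubes, and
$$Q_j=\mathbb E\Big[\Big(\sum_i\epsilon_ic_i\Big)^2\,\Big|\,\mathcal G_j\Big].$$
Doob's inequality for this reverse martingale gives
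$$\mathbb E_\epsilon\sup_jQ_j\le2\Big(\mathbb E_\epsilon\Big(\sum_i\epsilon_ic_i\Big)^4\Big)^{1/2}\le2\sqrt3\sum_ic_i^2.$$
Together with (4.1), this proves (3.1).

For (3.2) we apply (3.1) to the increments of $X$, with $F(x)$ equal to $1$, to $\langle v,x\rangle^i$ for $1\le i\le k$, and to $\langle v,x\rangle(e^{\mathrm i2^{-m}\langle v,x\rangle}-1)^k$. Since $0<p-2<2k$,
$$\sum_{m\ge0}2^{m(p-2)}|x|^2\big(1\wedge2^{-m}|x|\big)^{2k}\le K(|x|^2+|x|^p).$$
It follows that
$$n\,\mathbb E N(\hat\varphi-\varphi_\vartheta)^2\le K\big(1+\Delta^{-1}\mathbb E[|X_\Delta|^2+|X_\Delta|^p]\big).$$
Kunita's inequality [1, Theorem 4.4.23] for the jump part, and Gaussian moments for the diffusion part, give
$$\mathbb E|X_\Delta-\Delta b|^p\le K\Big(\big(\Delta\operatorname{tr}\nu_\Sigma(\mathbb R^d)\big)^{p/2}+\Delta\int|x|^p\nu(dx)\Big).$$
Thus $n\,\mathbb EN(\hat\varphi-\varphi_\vartheta)^2\le K(1+\Delta)^{p-1}$ for $\|\vartheta\|\le R$, which proves (3.2). $\square$

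### 4.2 Proof of Theorem 3.2

The remaining argument is deterministic. Fix $\vartheta\in\mathcal P$, $\tilde\vartheta\in\Theta$ and $A\ge1$ such that
$$\|\tilde\vartheta\|\le A,\qquad\sqrt n\,(1+\Delta)^{-p/2}N(\varphi_{\tilde\vartheta}-\varphi_\vartheta)\le A. \tag{4.2}$$
Write
$$g:=\varphi_{\tilde\vartheta}-\varphi_\vartheta,\qquad G:=1/\varphi_\vartheta,\qquad\zeta:=\tilde\Psi-\Psi,\qquad z:=gG=e^{\Delta\zeta}-1.$$
Primes and superscripts $(i)$ denote derivatives along a fixed $v\in V$. Since $k+1\le p$,
$$|\Psi^{(i)}|\lesssim1,\qquad|\zeta^{(i)}|\lesssim A\qquad(2\le i\le k+1). \tag{4.3}$$

Put $\bar\omega:=2\omega$ in case a) and $\bar\omega:=\omega$ in case b). For each $K$ there is an integer $j_1\ge0$ with
$$K+\bar\omega(K2^j)\le\omega(2^{j+j_1})\qquad\text{for all }j\ge0. \tag{4.4}$$
This property will let us absorb every factor $K_\Delta$ by a bounded shift of $j$.

**4.1 Lemma.** *For all $u\in\mathbb R^d$,*
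$$|G(u)|+\Delta^{-1/2}\sum_{i=1}^{k+1}|G^{(i)}(u)|\le K_\Delta e^{\Delta\bar\omega(|u|)}.$$

*Proof.* The ratio $G^{(i)}/G$ is a polynomial without constant term in $\Delta\Psi',\dots,\Delta\Psi^{(i)}$. By (4.3),
$$|G^{(i)}|\le K_\Delta\sqrt\Delta\,\big(1+\sqrt\Delta|\Psi'|\big)^{k+1}|G|.$$
It remains to bound
$$\Psi'(u)=\mathrm i\langle b,v\rangle-v^\top\Sigma u+\mathrm i\int(e^{\mathrm i\langle u,x\rangle}-1)\langle v,x\rangle\,\nu(dx).$$
The Cauchy–Schwarz inequality gives
$$|\Psi'(u)-\mathrm i\langle b,v\rangle|^2\le2\,v^\top\nu_\Sigma(\mathbb R^d)v\;|\operatorname{Re}\Psi(u)|. \tag{4.5}$$
Hence $(1+\sqrt\Delta|\Psi'|)^{k+1}\le K_\Delta(1+\sqrt{\log|G|})^{k+1}\le K_\Delta|G|$. This settles case a).

In case b) we have $|\operatorname{Re}\Psi(u)|\lesssim\Delta^{-1}+\log(1+|u|)$, which forces $\Sigma=0$. For $|x|>y$, the mean of $1-\cos\langle u,x\rangle$ over $u\in B(1/y)$ is bounded below by a positive constant. Thus
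$$\nu(|x|>y)\lesssim\Delta^{-1}+\log(1+1/y).$$
With $y_0:=1\wedge\sqrt\Delta$ we obtain
$$\int|x|\,\nu(dx)\le\int_0^{y_0}\nu(|x|>y)\,dy+R/y_0\lesssim1+\Delta^{-1/2}.$$
So $\sqrt\Delta|\Psi'|\le K_\Delta$, and the claim follows. $\square$

The next bound requires no lower bound on $|\varphi_{\tilde\vartheta}|$.

**4.2 Lemma.** *Let $0<h\le1$, $D:=D_{hv}$, $u_i:=u+ihv$ and $1\le l\le k$. Then*
$$|D^l\zeta'(u)|\le\frac2\Delta\big(|D^lz'(u)|+|D^lz(u)|\big)+KA\Big(\sum_{i=1}^{l-1}h^i|D^{l-i}z(u_i)|+h^l\big(|z(u)|+|z(u_l)|+|z'(u)|\big)\Big).$$

*Proof.* By (4.3), $|D^i\zeta'|\lesssim Ah^i$ for $1\le i\le k$. The claim is therefore immediate if one of $|z(u)|$, $|z(u_l)|$, $|z'(u)|$ exceeds $1/2$.

Otherwise we use the identity $z'=\Delta\zeta'(1+z)$. It gives $|\Delta\zeta'(u)|\le1$. The Leibniz rule for differences,
$$D^l(f_1f_2)(u)=\sum_{i=0}^l\binom liD^if_1(u)\,D^{l-i}f_2(u_i), \tag{4.6}$$
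applied to the same identity, yields
$$\Delta(1+z(u_l))D^l\zeta'(u)=D^lz'(u)-\Delta\zeta'(u)D^lz(u)-\Delta\sum_{i=1}^{l-1}\binom liD^i\zeta'(u)D^{l-i}z(u_i).$$
Since $|1+z(u_l)|\ge1/2$, the claim follows. $\square$

Put $l_0:=1$ and $l_m:=k$ for $m\ge1$. Fix an integer $j_0$ with $2^{j_0}\ge2+2k$.

**4.3 Lemma.** *There are an integer $0\le j_1\le K$ and numbers $a_m'>0$ with $\sum_ma_m'\le K$ such that, for $v\in V$, $m\ge0$ and $0\le j\le J-j_0$,*
$$\big\|D^{l_m}_{2^{-m}v}\partial_v\zeta\big\|_{L^2(B(2^{j+1}))}\lesssim A^2\,2^{-m(p/2-1)}\sqrt{a_m'}\;2^{jd/2}e^{\Delta\omega(2^{j+j_1})}\,T^{-1/2}.$$

*Proof.* Define, with the convention $0/0=0$,
$$a_m':=2^{-m(2k+2-p)}+\frac{2^{m(p-2)}}{\Delta N(g)^2}\sum_{v\in V}\|D^k_{2^{-m}v}\partial_vg\|_*^2.$$
These numbers have bounded sum, by (2.1) and the definition of $N$.

Let $h:=2^{-m}$, $D:=D_{hv}$, $B:=B(2^{j+1})$ and $B^+:=B(2^{j+j_0})$. Then $B+[0,k]v\subset B^+$. Writing differences as integrals of derivatives, we get
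$$\|D^if(\cdot+i'hv)\|_{L^2(B)}\le h^i\|f^{(i)}\|_{L^2(B^+)}\qquad(i,i'\ge0,\ i+i'\le k), \tag{4.7}$$
and the same holds for supremum norms.

Put $W:=A\,2^{jd/2}e^{\Delta\bar\omega(2^{j+j_0})}n^{-1/2}$. Applying (4.2) and Lemma 4.1 to $z=gG$ gives
$$\|z\|_{L^2(B^+)}\le K_\Delta W,\qquad\|z^{(i)}\|_{L^2(B^+)}\le K_\Delta\sqrt\Delta\,W\quad(1\le i\le k). \tag{4.8}$$

Next, expand $D^kz'=D^k(g'G)+D^k(gG')$ by (4.6). The term $D^kg'\cdot G(\cdot+khv)$ has $L^2(B)$-norm at most $K_\Delta\sqrt\Delta\,Wh^{p/2-1}\sqrt{a_m'}$. Every other term involves at most $k$ derivatives of $g$, and between $1$ and $k+1$ derivatives of $G$. By (4.7) and Lemma 4.1, each of these has norm at most $K_\Delta\sqrt\Delta\,Wh^k$. Since $h^{l_m}\le h^{p/2-1}\sqrt{a_m'}$, we conclude for $m\ge1$ that
$$\|D^{l_m}z'\|_{L^2(B)}\le K_\Delta\sqrt\Delta\,Wh^{p/2-1}\sqrt{a_m'}.$$
For $m=0$ the same bound follows directly from (4.8).

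Inserting this bound, (4.7) and (4.8) into Lemma 4.2 gives
$$\|D^{l_m}\zeta'\|_{L^2(B)}\le K_\Delta(\Delta^{-1/2}+A)\,Wh^{p/2-1}\sqrt{a_m'}.$$
Finally, $(\Delta^{-1/2}+A)n^{-1/2}\le K_\Delta AT^{-1/2}$, and (4.4) shows that $K_\Delta e^{\Delta\bar\omega(2^{j+j_0})}\lesssim e^{\Delta\omega(2^{j+j_1})}$ for a suitable $j_1$. $\square$

We now split the test function by location and by frequency, and on each piece we take the better of two bounds. This scheme is familiar from the study of empirical measures in Wasserstein distance [8].

**4.4 Proposition.** *Under (4.2), $L_s(\tilde\nu_\Sigma,\nu_\Sigma)\lesssim A^2\rho_{\Delta,T}$. For test functions vanishing outside a fixed ball, the bound holds with $r(T)$ in place of $\rho_{\Delta,T}$ and a constant depending on the ball.*

*Proof.* Put $\mu_v:=v^\top(\tilde\nu_\Sigma-\nu_\Sigma)v$. By polarisation, it suffices to bound $\int f\,d\mu_v$ for $v\in V$ and $\|f\|_{\mathcal C^s}\le1$.

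*Step 1: localisation in space.* The function $w_l(y):=(e^{\mathrm iy}-1)^l/(\mathrm iy)$ is smooth and bounded on $\mathbb R$. Define
$$\mu_{m,v}(dx):=w_{l_m}(2^{-m}\langle v,x\rangle)\,\mu_v(dx).$$
From $\partial_v^2\zeta=-\mathcal F\mu_v$ we obtain
$$\mathcal F\mu_{m,v}=-2^mD^{l_m}_{2^{-m}v}\partial_v\zeta. \tag{4.9}$$

On $[-3,3]$, the function $w_l(y)$ is $y^{l-1}$ times a smooth function without zeros. Hence $\chi_0\mu_v$ equals $\mu_{0,v}$ multiplied by the smooth function $\chi_0/w_1(\langle v,\cdot\rangle)$. Away from the origin we have $\mu_v=\langle v,x\rangle^2(\tilde\nu-\nu)$. For $m\ge1$ this gives $\chi_m\mu_v=\sum_{e\in V}\xi_{v,e}(2^{-m}\cdot)\,\mu_{m,e}$, where
$$\xi_{v,e}(y):=\frac{(\chi(y)-\chi(2y))\langle v,y\rangle^2}{\sum_{e'\in V}\langle e',y\rangle^{2k+2}}\cdot\frac{\langle e,y\rangle^{2k}}{w_k(\langle e,y\rangle)}$$
is smooth and compactly supported.

By (F1), it now suffices to bound $\sum_m|\int f_m\,d\mu_{m,v}|$ for $v\in V$, where $\|f_m\|_{\mathcal C^s}\lesssim1$ and $f_m$ is supported in $S_m:=\operatorname{supp}\chi_m$.

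*Step 2: localisation in frequency.* The series $f_m=\sum_jP_jf_m$ converges uniformly. With $M:=s+p+d$ we have
$$|P_jf_m(x)|\lesssim2^{-js}\big(1+\operatorname{dist}(x,S_m)\big)^{-M}. \tag{4.10}$$
At distance at most one, this follows from the definition of the norm. At larger distance, the rapid decay of the kernel of $P_j$ gives the bound $K(2^j\operatorname{dist}(x,S_m))^{-M}$.

Define
$$a_m'':=A^{-1}2^{m(p-2)}\int\big(1+\operatorname{dist}(x,S_m)\big)^{-M}|\mu_v|(dx).$$
Splitting the sum over $m$ at $2^m=8(1+|x|)$ shows that
$$\sum_ma_m''\lesssim A^{-1}\int(1+|x|)^{p-2}|\mu_v|(dx)\lesssim1.$$
Let $a_m:=(a_m'+a_m'')/K$, with $K$ so large that $\sum_m a_m\le1$, and put $t_m:=Ta_m2^{-m(p+d)}$. By (4.10),
$$\Big|\int P_jf_m\,d\mu_{m,v}\Big|\lesssim A\,2^{-m(p-2)}a_m2^{-js}. \tag{4.11}$$

On the other hand, $P_jf_m$ has spectrum in $B(2^{j+1})$, and (4.10) gives $\|P_jf_m\|_{L^2}\lesssim2^{-js}2^{md/2}$. Parseval's identity, (4.9) and Lemma 4.3 yield, for $j\le J-j_0$,
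$$\Big|\int P_jf_m\,d\mu_{m,v}\Big|\lesssim A^2\,2^{-m(p-2)}a_m2^{-js}\cdot2^{jd/2}e^{\Delta\omega(2^{j+j_1})}t_m^{-1/2}. \tag{4.12}$$
For $j>J-j_0$ we have $2^{jd}\gtrsim T\ge t_m$, so (4.12) follows from (4.11).

*Step 3: summation.* Take the smaller of (4.11) and (4.12), sum over $j$, and shift the index by $j_1$. This gives
$$\Big|\int f_m\,d\mu_{m,v}\Big|\lesssim A^2\,2^{-m(p-2)}a_m\,r(t_m).$$
Summing over $m$ proves the first claim. If $f$ vanishes outside a fixed ball, only boundedly many $m$ contribute, and $a_mr(t_m)\le2^{m(p+d)/2}r(T)$. This proves the second claim. $\square$

*Proof of Theorem 3.2.* By (2.2) and the triangle inequality, (4.2) holds for $\tilde\vartheta=\hat\vartheta$ with $A=2\Gamma(\vartheta)+1$. By (3.2), $\mathbb E_\vartheta A^2\lesssim1$. Proposition 4.4 completes the proof. $\square$

### 4.3 Proof of Theorem 3.3

We use Assouad's method [20] with band-limited perturbations, as is customary in deconvolution. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Write $\mathrm{CP}(\lambda,q)$ for the compound Poisson law with Poisson parameter $\lambda$ and jump density $q$.

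**4.5 Lemma.** *For every probability law $P$ and all probability densities $q,q'$,*
$$H^2\big(P*\mathrm{CP}(\lambda,q),\,P*\mathrm{CP}(\lambda,q')\big)\le\lambda(1+\lambda)\,H^2(P*q,P*q').$$

*Proof.* Convolution with a probability law does not increase $H$. Exchanging one factor at a time therefore gives $H(P*q^{*i},P*q'^{*i})\le i\,H(P*q,P*q')$. The claim follows from the convexity of $H^2$, since the Poisson law has second moment $\lambda(1+\lambda)$. $\square$

In this subsection, $M$ is a fixed integer with $2M>p+d$.

**4.6 Lemma.** *There is a centred Lévy process $Y$, not depending on $\Delta$, with triplet $\vartheta_0$ and real exponent $\Psi_0$, that has the following properties.*

*(i) $\|\vartheta_0\|\le R/2$, and $\omega(|u|)+\Psi_0(u)\gtrsim1\wedge|u|^2$.*

*(ii) Let $\varphi_0:=e^{\Delta\Psi_0}$. For every $K'>0$ there is an integer $j_2\ge0$, not depending on $\Delta$, such that*
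$$|\nabla^i\varphi_0(u)|\lesssim e^{-K'\Delta-\Delta\omega(2^j)}\qquad\text{for }0\le i\le M,\quad j\ge0,\quad|u|\ge2^{j+j_2}.$$

*Proof.* For small $\kappa>0$ take
$$\text{a)}\quad\Psi_0(u)=-\kappa\big((1+|u|^2)^{\alpha/2}-1\big),\qquad\text{b)}\quad\Psi_0(u)=-\tfrac\beta2\log(1+\kappa^2|u|^2).$$
These are the exponents of Brownian motion run with a tempered stable clock (a linear clock if $\alpha=2$) or with a Gamma clock. All moments are finite, and $\|\vartheta_0\|\to0$ as $\kappa\to0$.

If $\kappa\le c/2$ in case a), then $\omega+\Psi_0\ge\frac c2|u|^\alpha$. If $\kappa\le1/2$ in case b), then $\omega+\Psi_0\ge\frac\beta2\log\frac{1+|u|^2}{1+|u|^2/4}$. This proves (i).

The derivatives of $\Psi_0$ of order at least two are bounded. In case b) the gradient is bounded too, so $|\nabla^i\varphi_0|\le K_\Delta\varphi_0$. In case a), (4.5) gives $|\nabla^i\varphi_0|\le K_\Delta\varphi_0^{1/2}$. Claim (ii) now follows from the formulas for $\Psi_0$ and from $K_\Delta\le Ke^{K\Delta}$. $\square$

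*Proof of Theorem 3.3.* Fix a finitely supported sequence $a_m\ge0$ with $\sum_ma_m\le1$, and discard the indices with $a_m=0$. Put $t_m:=Ta_m2^{-m(p+d)}$. It suffices to bound the risk below by a fixed multiple of $\sum_m2^{-m(p-2)}a_mr(t_m)$. The construction uses integers $m_0,j_2\ge0$ and a number $0<\eta\le1$. The integers are chosen first, and then $\eta$ is taken small.

*Step 1: the hypotheses.* Let $\psi$ be the $d$-fold tensor power of the Meyer wavelet [12]. It is a real Schwartz function, and $\mathcal F\psi$ is compactly supported and vanishes on $B(1)$. The functions $2^{jd/2}\psi(2^j\cdot-l)$, $j\in\mathbb Z$, $l\in\mathbb Z^d$, are orthonormal. Let $q$ be the probability density proportional to $(1+|x|^2)^{-M}$.

Define
$$\varepsilon_{m,j}:=\min\big\{1,\ 2^{jd/2}e^{\Delta\omega(2^j)}t_m^{-1/2}\big\},$$
and let $J_m$ be the first $j$ with $\varepsilon_{m,j}=1$. The second entry of the minimum grows by a factor of at least $\sqrt2$ with each step in $j$. Hence
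$$\sum_{j\le J_m}\varepsilon_{m,j}\le5,\qquad\sum_{j\le J_m}2^{-js}\varepsilon_{m,j}\gtrsim r(t_m). \tag{4.13}$$

Let $\mathcal Y_m:=\mathbb Z^d\cap[2^{m+m_0},2^{m+m_0}+2^m)^d$. These sets are disjoint, and $\mathcal Y_m$ has $2^{md}$ points. For $y\in\mathcal Y_m$ put $\lambda_y:=\eta t_m/T\le1$.

Write $\bar\jmath:=j+j_2$. We index the perturbations by triples $\iota=(y,j,l)$ with
$$y\in\mathcal Y_m,\qquad0\le j\le J_m,\qquad l\in\mathbb Z^d\cap2^{\bar\jmath}\big(y+[0,1)^d\big),$$
and we set $\psi_\iota:=\psi(2^{\bar\jmath}\cdot-l)$. For a vector of signs $\tau=(\tau_\iota)$ let
$$q_{y,\tau}:=q(\cdot-y)+\eta\sum_{j,l}\tau_{(y,j,l)}\,\varepsilon_{m,j}\,\psi_{(y,j,l)}.$$
The rapid decay of $\psi$ gives $\sum_l|\psi_{(y,j,l)}|\lesssim q(\cdot-y)$, uniformly in $j$. By (4.13), for small $\eta$ the function $q_{y,\tau}$ is a probability density lying between $\frac12q(\cdot-y)$ and $\frac32q(\cdot-y)$.

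Under hypothesis $\tau$, let $X$ be the sum of $Y$ and an independent compound Poisson process with Lévy density $g_\tau:=\sum_y\lambda_yq_{y,\tau}$. Denote its canonical measure by $\nu^\tau_\Sigma$. We have
$$\int(1+|x|)^pg_\tau(x)\,dx\lesssim\eta\,2^{m_0p}.$$
Thus the added part increases $\|\vartheta\|$ by at most $K\eta2^{m_0p}$, and it increases $-\operatorname{Re}\Psi(u)$ by at most $K\eta2^{m_0p}(1\wedge|u|^2)$. By Lemma 4.6(i), all hypotheses lie in $\mathcal P$ when $\eta$ is small.

*Step 2: separation.* For two sign vectors write $g_\tau-g_{\tau'}=\sum_\iota c_\iota\psi_\iota$, where $c_\iota=\eta\lambda_y\varepsilon_{m,j}(\tau_\iota-\tau'_\iota)$. With $x_1$ and $y_1$ denoting first coordinates, consider
$$f(x):=\frac1{1+x_1^2}\sum_\iota\operatorname{sgn}(c_\iota)\,y_1^2\,2^{-\bar\jmath s}\psi_\iota(x).$$
We have $y_1^2\lesssim(1+x_1^2)(1+|2^{\bar\jmath}x-l|^2)$. Moreover, each derivative of $(1+x_1^2)^{-1}$ is bounded by a multiple of that function. So (F2) gives $\|f\|_{\mathcal C^s}\lesssim1$.

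The spectrum of $\psi_\iota$ lies at frequencies of order $2^{\bar\jmath}$. Hence $|\int f\psi_\iota|\le K_1 2^{-\bar\jmath(s+d)}$, where $K_1$ depends only on $s$ and $d$. Writing $x_1^2=(1+x_1^2)-1$ and using orthogonality, we obtain
$$\int f(x)\,x_1^2\,(g_\tau-g_{\tau'})(x)\,dx\ge\sum_\iota|c_\iota|\,2^{-\bar\jmath(s+d)}(y_1^2-K_1).$$
Choose $m_0$ with $4^{m_0}\ge2K_1$. Then
$$L_s(\nu^\tau_\Sigma,\nu^{\tau'}_\Sigma)\gtrsim\sum_\iota W_\iota\,\mathbf 1\{\tau_\iota\ne\tau_\iota'\},\qquad W_\iota:=\eta\lambda_y\varepsilon_{m,j}\,2^{-\bar\jmath(s+d)}4^m. \tag{4.14}$$
For each pair $(y,j)$ there are $2^{\bar\jmath d}$ values of $l$. By (4.13),
$$\sum_\iota W_\iota\gtrsim\eta^22^{-j_2s}\sum_m2^{-m(p-2)}a_m\,r(t_m). \tag{4.15}$$

*Step 3: neighbouring hypotheses.* Let $\tau$ and $\tau'$ differ only at $\iota=(y,j,l)$, and let $P$ be the law of $Y_\Delta$. The inequality $q(x-x')\ge2^{-M}(1+|x'|^2)^{-M}q(x)$ and Jensen's inequality give $P*q_{y,\tau}\ge K_\Delta^{-1}q(\cdot-y)$. Therefore
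$$H^2(P*q_{y,\tau},P*q_{y,\tau'})\le K_\Delta\,\eta^2\varepsilon_{m,j}^2\int(1+|x-y|^2)^M(P*\psi_\iota)^2(x)\,dx.$$
The centre $2^{-\bar\jmath}l$ of $\psi_\iota$ is within distance $\sqrt d$ of $y$. After translating it to the origin, $P*\psi_\iota$ has Fourier transform $2^{-\bar\jmath d}\mathcal F\psi(2^{-\bar\jmath}u)\varphi_0(u)$. By Plancherel's identity, the last integral is at most
$$K\,2^{-jd}\max_{i\le M}\ \sup_{|u|\ge2^{\bar\jmath}}|\nabla^i\varphi_0(u)|^2.$$

The jumps attached to the other points $y'\neq y$ have the same law under both hypotheses, so convolving with them does not increase $H$. We apply Lemma 4.5 with $\lambda=\Delta\lambda_y\le\Delta$, and we use the subadditivity of $H^2$ over the $n$ increments. Then we choose $j_2$ from Lemma 4.6(ii) so as to absorb the factor $(1+\Delta)K_\Delta$. For the laws of the whole sample this gives
$$H^2(\mathbb P_\tau,\mathbb P_{\tau'})\lesssim T\lambda_y\,\eta^2\varepsilon_{m,j}^2\,2^{-jd}e^{-2\Delta\omega(2^j)}\le\eta^3.$$
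For small $\eta$, the total variation distance between these laws is thus at most $1/2$.

*Step 4: conclusion.* Given an estimator $\bar\nu$, let $\nu_\Sigma^{\bar\tau}$ be an $L_s$-nearest hypothesis. Then $L_s(\bar\nu,\nu^\tau_\Sigma)\ge\frac12L_s(\nu_\Sigma^{\bar\tau},\nu_\Sigma^\tau)$. If $\tau$ is uniformly distributed, Step 3 gives $\mathbb P(\bar\tau_\iota\ne\tau_\iota)\ge1/4$ for every $\iota$. The theorem follows from (4.14) and (4.15). $\square$

### 4.4 Proof of Corollary 3.4

For a function $\phi\ge0$, let $\rho[\phi]$ be defined like $\rho_{\Delta,T}$, with $\phi$ in place of $r$. Put $m^*:=\lceil(p+d)^{-1}\log_2T\rceil$. For $0<\kappa\le1/2$, splitting the sum at $m^*$ gives
$$\rho[1\wedge t^{-\kappa}]\lesssim T^{-\gamma_2}+T^{-\kappa}\sup_a\sum_{m\le m^*}a_m^{1-\kappa}2^{m(p+d)(\kappa-\gamma_2)}.$$
Summing a geometric series in the first case below, and using Hölder's inequality in the second, we get
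$$\rho[1\wedge t^{-\kappa}]\lesssim\begin{cases}T^{-(\kappa\wedge\gamma_2)},&|\kappa-\gamma_2|\ge\delta/2,\\ (\log T/T)^\kappa,&\kappa=\gamma_2.\end{cases} \tag{4.16}$$
Conversely, take $a_m=1$ for a single $m$ and keep a single term $j$ of $r$. The choices $(m,j)=(0,0)$ and $(m^*,0)$ show that $\rho_{\Delta,T}\gtrsim T^{-\gamma_1}\vee T^{-\gamma_2}$.

*Case b).* Since $2^j\le1+2^j\le2^{j+1}$, a shift of the index shows that replacing $e^{\Delta\omega(2^j)}$ by $2^{j\Delta\beta}$ changes $r$ by at most the factor $2^s$. For $t\ge1$ and $U:=t^{1/(d+2\Delta\beta)}$ this gives
$$r(t)\asymp t^{-\gamma_3}+t^{-1/2}\sum_{1\le2^j\le U}2^{j(d+2\Delta\beta)(\gamma_1-\gamma_3)}.$$
Hence $r(t)\lesssim t^{-(\gamma_1\wedge\gamma_3)}\log(e+t)$. This bound is sharp if $\gamma_1=\gamma_3$, and the logarithm can be dropped if $|\gamma_1-\gamma_3|\ge\delta$.

For the upper bound in (i), apply (4.16) with $\kappa=\gamma$ if $\gamma\ne\gamma_2$, and with $\kappa=\gamma+\delta/2$ otherwise. The missing lower bound $T^{-\gamma_3}$ comes from $m=0$ and the first $j$ with $2^j\ge T^{1/(d+2\Delta\beta)}$.

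The upper bounds in (ii) follow from (4.16) with $\kappa=\gamma$, together with a factor $\log T$ when $\gamma_1=\gamma_3$. For the first lower bound in (ii), take $a_0=1$. For the other two, distribute $(a_m)$ uniformly over $m\le m^*/2$. Then $\log t_m\asymp\log T$ for these $m$ and large $T$, and
$$\sum_m2^{-m(p-2)}a_mt_m^{-\gamma_2}\asymp(\log T/T)^{\gamma_2}.$$

*Case a).* Let $U=U(t)$ solve $U^de^{2c\Delta U^\alpha}=t$. Substituting $y=\Delta U^\alpha$ turns this into $y^{d/\alpha}e^{2cy}=t\Delta^{d/\alpha}$. It follows that
$$U^{-s}\asymp t^{-s/d}\vee\phi(t),\qquad\phi(t):=\Big(\frac\Delta{\log(e+t\Delta^{d/\alpha})}\Big)^{s/\alpha}.$$
Taking $m=0$ and the first $j\ge0$ with $2^j\ge U(T)$ gives $\rho_{\Delta,T}\gtrsim1\wedge U(T)^{-s}$. This completes the lower bound.

Let $r_0$ be the function $r$ for $\omega=0$, and split the terms of $r(t)$ into three groups.

- The terms with $2^j>U$ sum to at most $K(1\wedge U^{-s})$.
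- The terms with $2^j\le U$ and $\Delta2^{j\alpha}\ge K$ at least double from one to the next if $K$ is large. They obey the same bound.
- The remaining terms sum to at most a constant times $r_0(t)$.

Since $1\wedge t^{-s/d}\lesssim r_0(t)$, we obtain $r\lesssim r_0+\phi$. The calculation of case b) with $\beta=0$ gives $\rho[r_0]\lesssim T^{-\gamma}$. Furthermore,
$$\phi(t_m)\le\phi(T)\big(1+\log(T/t_m)\big)^{s/\alpha},\qquad a_m\big(1+\log(T/t_m)\big)^{s/\alpha}\lesssim(1+m)^{s/\alpha},$$
so $\rho[\phi]\lesssim\phi(T)$. Together with $\rho_{\Delta,T}\lesssim1$, this proves the upper bound.

Now let $s>d/2$. If $\Delta^{s/\alpha}\le T^{-1/2}$, the second term of the rate is at most $KT^{-\gamma}$ with either logarithm. Otherwise $T^{1-d/(2s)}\le T\Delta^{d/\alpha}\le T^{1+d/\alpha}$, and the two logarithms are comparable.

*The bounded Lipschitz metric.* This metric is dominated by a multiple of $L_1$, so the upper bound carries over. Each lower bound in (i) came from a single pair $(m,j)$. Run the construction of Section 4.3 with that pair only. For $s=1$, the test function in Step 2 then has bounded supremum norm and bounded Lipschitz constant. Hence the lower bounds carry over too.

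*Consistency.* The single-term lower bounds above do not use the gap condition. They show that $T\to\infty$ and $\Delta=o(\log T)$ are necessary. For sufficiency, note that $\rho_{\Delta,T}$ decreases in $s$. We may therefore assume $s/d\le(\gamma_1\wedge\gamma_2)/2$. Then (i) applies with the same $\delta$ for all $\Delta$, and both rates tend to zero. $\square$
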